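# How Far Can a Mirror Map Adapt? A Sharp Stability Threshold for On-Policy Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal difference (TD) learning with linear features converges on-policy. The proximal reinforcement learning framework of Mahadevan et al. runs it in a geometry that may change at every step. In this paper we determine how much change TD(λ) tolerates. Let the metrics $G_t$ have eigenvalues in $[1,\kappa]$, with $G_{t+1}-G_t\to0$, and put $\rho=\gamma(1-\lambda)/(1-\gamma^2\lambda)$. For finite ergodic chains and standard decreasing stepsizes, we show that (i) if $\rho<2\sqrt\kappa/(1+\kappa)$, the method converges almost surely for all linearly independent features, closed convex safe sets and Lipschitz convex regularizers, and (ii) if $\rho>2\sqrt\kappa/(1+\kappa)$, it diverges on some problem, even with diagonal metrics that follow a fixed schedule. Convergence comes from a Lyapunov function shared by all admissible metrics, which also exists for nonlinear projected fixed point equations. The diagonal counterexample comes from a conformal map onto a slit plane.

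## 1 Introduction

Mahadevan et al. [1] propose to carry out TD updates through a *mirror map* $\psi_t$ that depends on time. They also observe that a *natural gradient* step is a mirror step for a time-varying quadratic map, and they use this to project onto a safe set of parameters. Their mirror descent TD methods are presented as on-policy convergent, with no restriction on how $\psi_t$ varies.

This raises three questions. (1) Does on-policy convergence survive a geometry that never settles? (2) Do ill-conditioned features, safety constraints or sparsity penalties make matters worse? (3) Is it safer to adapt only one stepsize per feature? We answer all three.

### 1.1 The Main Result

For a discount factor $0<\gamma<1$, a trace parameter $0\le\lambda\le1$ and $\kappa\ge1$, define

$$\rho=\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda},\qquad \rho_\kappa=\frac{2\sqrt\kappa}{1+\kappa}.$$

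Algorithm 1 in Section 4 is proximal TD(λ) along a single trajectory, with stepsizes $\alpha_t$ and metrics $G_t$. Write $\tau_t=\sum_{i<t}\alpha_i$.

**Theorem 1.** *Consider finite ergodic chains with linearly independent features (Assumption 1) and decreasing Robbins–Monro stepsizes (Assumption 2).*

*(a) Let $\rho<\rho_\kappa$. Take any closed convex safe set and Lipschitz convex regularizer (Assumption 3). If almost surely $I\preceq G_t\preceq\kappa I$ and $G_{t+1}-G_t\to0$, then Algorithm 1 converges almost surely to the regularized TD fixed point. The metrics may depend on the data in any way.*

*(b) Let $\rho>\rho_\kappa$. There are a problem with zero rewards, no constraint and no regularizer, and a smooth periodic diagonal matrix $I\preceq D(\cdot)\preceq\kappa I$, with the following property. If $G_t=D(\tau_t)$, then for Lebesgue almost every $\theta_0$,*

$$\liminf_{t\to\infty}\ \tau_t^{-1}\log|\theta_t|>0\quad\text{almost surely.}$$

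*If $D$ need not be diagonal, two features suffice.*

The metrics in (b) satisfy the hypotheses of (a), so the threshold is sharp.

### 1.2 Illustrating the Threshold

The critical condition number is $(1+\sqrt{1-\rho^2})/(1-\sqrt{1-\rho^2})$. For TD(0) with $\gamma=0.99$ it is about $1.33$. Thus per-feature stepsizes that drift within 15% of a common schedule can make on-policy TD diverge, while drift within 14% cannot. Taking $\lambda=0.9$ raises the critical value to about $3.38$.

Sections 2 to 4 give background, related work and the algorithm. Section 5 treats convergence and Section 6 treats divergence. Section 7 shows that a natural Fisher-type metric can also diverge. The longer proofs are in the Appendix.

## 2 Background

We write $|\cdot|$ for the Euclidean norm and $C$ for constants that may change from line to line.

### 2.1 On-Policy TD(λ)

A fixed policy induces a Markov chain $s_t$ with transition matrix $P$ and rewards $r_t=r(s_t,s_{t+1})$. The diagonal matrix $\Xi$ holds its stationary distribution. The features $\phi(s)\in\mathbb R^d$ are the rows of $\Phi$, and $\phi_t=\phi(s_t)$.

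**Assumption 1 (Chain and basis).** The chain is finite, irreducible and aperiodic, and $\Phi$ has full column rank.

**Assumption 2 (Stepsizes).** The deterministic sequence $\alpha_t\in(0,1]$ is nonincreasing, with $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and $\alpha_{t+1}/\alpha_t\to1$.

The eligibility trace is $e_t=\gamma\lambda e_{t-1}+\phi_t$, with $e_{-1}=0$. Put $A_t=e_t(\phi_t-\gamma\phi_{t+1})^T$ and $b_t=r_te_t$, and let $A,b$ be their steady-state means. Then [2]

$$A=\Phi^T\Xi\,q(P)\,\Phi,\qquad q(z)=\frac{1-\gamma z}{1-\gamma\lambda z}.$$

Let $N_t=[A_t-A,\ b_t-b]$ and $\mathcal F_t=\sigma(s_0,\dots,s_t)$. The noise $N_t$ is bounded. Splitting the trace at lag $j/2$ shows that $\mathbb E[N_{t+j}\mid\mathcal F_t]$ decays geometrically in $j$, uniformly in $t$. So $U_t=\sum_{j\ge0}\mathbb E[N_{t+j}\mid\mathcal F_t]$ is bounded, and $N_t+U_{t+1}-U_t$ is a bounded martingale difference. This gives two standard facts:

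$$\mathbb E\Big[\Big\|\sum_{i=j}^{m-1}N_{t+i}\Big\|\ \Big|\ \mathcal F_t\Big]\le C\sqrt m\quad(0\le j<m),\qquad \sum_t\alpha_tN_t\ \text{ converges a.s.}\tag{1}$$

### 2.2 Mirror Maps and Natural Gradients

Let $h$ be closed, proper and convex, and let $G_t$ be symmetric positive definite. The proximal step in the metric $G_t$ is

$$\theta_{t+1}=\arg\min_\theta\Big\{\alpha_tg_t^T\theta+\alpha_th(\theta)+\tfrac12(\theta-\theta_t)^TG_t(\theta-\theta_t)\Big\}.$$

Equivalently,

$$G_t(\theta_{t+1}-\theta_t)=-\alpha_t(g_t+n_{t+1}),\qquad n_{t+1}\in\partial h(\theta_{t+1}).\tag{2}$$

When $h$ is an indicator function, this is the projected natural gradient step of [1].

Equation (2) also covers Bregman steps for any $C^2$ mirror map with $I\preceq\nabla^2\psi_t\preceq\kappa I$. In that case $G_t$ is the average of $\nabla^2\psi_t$ over the segment $[\theta_t,\theta_{t+1}]$. A linear change of features allows any fixed positive definite matrix in place of $I$.

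## 3 Related Work

The convergence proofs that we know for TD with adaptive scaling make the metric settle down. Bertsekas [3] uses convergent scaling matrices, and analyses of AdaGrad and AMSGrad variants of TD use monotone ones [4, 5]. Variable metric splitting for monotone inclusions assumes summable one-sided changes [6]. Parameter-dependent metrics can be handled when they are Hessians [7], but a general metric is not a Hessian [8]. Theorem 1(a) needs none of these conditions. The counterexamples to Adam [9] rely on rapid changes of the metric, which Theorem 1 excludes.

The closest result is due to Brandfonbrener and Bruna [10]. They view the mean dynamics of overparameterized TD as tabular TD with a varying preconditioner. They prove convergence when its condition number is small compared with a reversibility coefficient of the chain. For reversible chains, TD is a gradient method [11]. Our condition does not involve the chain, is sharp, and covers sampling and proximal terms.

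Several tools are borrowed. For unconstrained mean dynamics, sufficiency can be obtained from Gustafson's angle condition [12] when the features are orthonormal, and from the circle criterion [13] in general. To handle $h$, we use a multiplier of Popov and Zames–Falb type [14]. This is also Kaplan's Hilbert transform device for parabolic equations [15]. The Lyapunov function is a storage function in the sense of Willems [16].

Our two-feature example is a relative of the spiral of Tsitsiklis and Van Roy [2]. Designing a periodic counterexample through its phases is familiar in control theory [17]. The difficulty here is to reach the exact threshold with diagonal metrics.

## 4 Problem Formulation

**Assumption 3 (Safe set and regularizer).** We have $h=h_0+I_\Theta$. Here $h_0:\mathbb R^d\to\mathbb R$ is convex and Lipschitz, and $I_\Theta$ is the indicator of a nonempty closed convex set, possibly unbounded.

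> **Algorithm 1: Adaptive Proximal TD(λ).** Choose $\theta_0\in\Theta$. For $t=0,1,\dots$
> 1. Observe $s_{t+1}$ and $r_t$, and update the trace $e_t$.
> 2. Set $\delta_t=r_t+\gamma\phi_{t+1}^T\theta_t-\phi_t^T\theta_t$.
> 3. Choose $G_t$ and take step (2) with $g_t=-\delta_te_t=A_t\theta_t-b_t$.

The mean update is $F(\theta)=A\theta-b$. The *regularized TD fixed point* $\theta^*$ solves $0\in F(\theta^*)+\partial h(\theta^*)$.

**Definition 1.** For $0\le\rho<1$, a map $F:\mathbb R^d\to\mathbb R^d$ is a *$\rho$-residual* if $F(\theta)=Q(\theta-T(\theta))$, where $Q\succ0$ and $T$ is $\rho$-Lipschitz in the norm $|Q^{1/2}\cdot|$.

Such a map is $\mu$-strongly monotone and $L$-Lipschitz, with $\mu=(1-\rho)\lambda_{\min}(Q)$ and $L=(1+\rho)\lambda_{\max}(Q)$. Hence $\theta^*$ exists and is unique.

**Lemma 1.** *Under Assumption 1, the mean TD(λ) update is a $\rho$-residual, with $\rho$ as in Section 1.1.*

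*Proof.* Put $a=\gamma\lambda$ and $c_0=(1-\gamma^2\lambda)/(1-a^2)$. Expanding gives

$$q(z)=c_0\Big(1-\rho\,\frac{z-a}{1-az}\Big).\tag{3}$$

The matrix $P$ is nonexpansive in the $\Xi$-norm. So is $B=(P-aI)(I-aP)^{-1}$, because

$$\|x-aPx\|_\Xi^2-\|Px-ax\|_\Xi^2=(1-a^2)\big(\|x\|_\Xi^2-\|Px\|_\Xi^2\big)\ge0.$$

Take $Q=c_0\Phi^T\Xi\Phi$. Then $\Phi(T\theta-T\theta')=\rho\,\Pi B\Phi(\theta-\theta')$, where $\Pi$ is the $\Xi$-orthogonal projection onto the span of $\Phi$. ∎

For an affine $\rho$-residual and complex $z\ne0$, the number $z^*Az$ lies in the disc with center $z^*Qz$ and radius $\rho z^*Qz$. Therefore

$$z^*Az\neq0,\qquad|\arg z^*Az|\le\arcsin\rho.\tag{4}$$

## 5 Convergence Analysis

### 5.1 A Hidden Objective Function

If $I\preceq G\preceq\kappa I$, the Kantorovich inequality states that

$$w^TG^{-1}w\ge\rho_\kappa\,|w|\,|G^{-1}w|.\tag{5}$$

Thus the metric turns a vector by at most $\arccos\rho_\kappa$. This angle is attained when $G$ has eigenvalues $1$ and $\kappa$.

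We therefore want an objective whose gradient is always within angle $\arcsin\rho$ of the TD update. With ill-conditioned features, the parameter error and the value error can both fail this test. A suitable objective nevertheless exists.

**Theorem 2.** *Let $F(\theta)=A\theta-b$ be a $\rho$-residual and let $h=0$. There is a matrix $X\succ0$ such that $f(\theta)=\frac12(\theta-\theta^*)^TX(\theta-\theta^*)$ satisfies*

$$|\nabla f(\theta)-F(\theta)|\le\rho\,|F(\theta)|\qquad\text{for all }\theta.$$

*Proof.* By duality, the operator norm distance from $I$ to the subspace $\{XA^{-1}:X=X^T\}$ is the maximum of $\operatorname{tr}Z$ over matrices $Z=A\Omega$ of nuclear norm at most one, with $\Omega$ skew-symmetric.

Suppose $A\Omega x=\zeta x$ with $\zeta\ne0$ and $x\neq0$, and put $y=\Omega x\ne0$. Then $y^*Ay=\zeta\,y^*x$, and $y^*x$ is purely imaginary. By (4), $|\operatorname{Re}\zeta|\le\rho|\zeta|$.

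By Weyl's inequality, the moduli of the eigenvalues of $Z$ sum to at most its nuclear norm. So $\operatorname{tr}Z\le\rho$, and some symmetric $X$ has $\|XA^{-1}-I\|\le\rho$. This is the claimed inequality. It also implies $A^TX+XA\succ0$. The eigenvalues of $A$ have positive real parts, so Lyapunov's theorem gives $X\succ0$. ∎

**Corollary 1.** *In Theorem 2, let $\rho<\rho_\kappa$ and $\nu=(\rho_\kappa-\rho)\sigma_{\min}(A)/\kappa$. Suppose that, given the past, $g_t$ has mean $F(\theta_t)$ and second moment at most $C(1+|\theta_t|^2)$. Let $I\preceq G_t\preceq\kappa I$ be any function of the past. Then iteration (2) with $\alpha_t=2/(\nu(t+1))$ satisfies $\mathbb E|\theta_t-\theta^*|^2=O(1/t)$.*

*Proof.* We have $f\le|F|^2/\sigma_{\min}(A)$. By (5),

$$\nabla f^TG_t^{-1}F\ge(\rho_\kappa-\rho)|F|\,|G_t^{-1}F|\ge\nu f.$$

Hence $\mathbb Ef(\theta_{t+1})\le(1-\nu\alpha_t+C\alpha_t^2)\mathbb Ef(\theta_t)+C\alpha_t^2$, and the rate follows by induction. ∎

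Corollary 1 covers TD(0) with independent stationary transitions. It allows the metric to jump at every step.

### 5.2 Safe Sets, Regularizers and Variational Inequalities

The next theorem allows any convex $h$ and nonlinear $F$. It covers the projected equations in Chapter 7 of [1] whenever the underlying operator is a $\rho$-contraction in the $\Xi$-norm. Define

$$\mathcal E(\theta)=|\theta-\theta^*|^2+h(\theta)-h(\theta^*)+F(\theta^*)^T(\theta-\theta^*)\ \ge\ |\theta-\theta^*|^2.$$

**Theorem 3.** *Let $F$ be a $\rho$-residual with $\rho<\rho_\kappa$, and let $h$ be closed, proper and convex. Put*

$$c=\sqrt{1-\rho^2},\qquad\eta=\frac{\kappa+1}2c-\frac{\kappa-1}2\in(0,1],\qquad\bar\alpha=\frac{c\eta}{3L}.$$

*There are a constant $K=K(\kappa,\rho,\mu,L)$ and a function $V$ on $\operatorname{dom}h$, with $\mathcal E\le V\le K\mathcal E$, such that the following holds. Every step (2) from $\theta_t\in\operatorname{dom}h$, with $0<\alpha_t\le\bar\alpha$, $I\preceq G_t\preceq\kappa I$ and $g_t=F(\theta_t)+\epsilon_t$, satisfies*

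$$(1+\alpha_t/K)\,V(\theta_{t+1})\le V(\theta_t)+K\alpha_t|\epsilon_t|^2.\tag{6}$$

*Proof.* See Appendix A.1.

With exact updates and $\alpha_t=\bar\alpha$, Theorem 3 gives linear convergence for every sequence of admissible metrics. Appendix A.2 deduces Theorem 1(a) by averaging the noise over blocks of steps.

**Remark.** Along a single trajectory, some condition like $G_{t+1}-G_t\to0$ is needed. Even a scalar $G_t$ that depends on the current state reweights the states, and so can move the fixed point.

## 6 Divergence Above the Threshold

In this section $\rho>\rho_\kappa$, so $\kappa>1$. Put $\omega=\arcsin\rho$ and $\mathcal S=\{\zeta\ne0:|\arg\zeta|<\omega\}$. Call a real matrix $A$ *admissible* if $z^*Az\in\mathcal S$ for all complex $z\ne0$.

**Lemma 2.** *Every admissible matrix is the TD(λ) matrix of a problem satisfying Assumption 1.*

*Proof.* A linear change of features acts on $A$ by congruence. Normalize the symmetric part of $A$ to $I$ and put the skew part in normal form. Then $A$ is block diagonal. Each block is either the scalar $1$ or multiplication by a number in $\mathcal S$ on $\mathbb R^2=\mathbb C$.

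Consider a random walk on $\mathbb Z_n$, $n\ge3$, with increment $Y$ and features $\phi(s)=e^{2\pi is/n}$. Its TD matrix is multiplication by $q(\zeta)/2$, where $\zeta=\mathbb Ee^{-2\pi iY/n}$. Every $|\zeta|<1$ arises from an increment law with full support, for large $n$. By (3), the image of the open unit disc under $q$ meets every ray in $\mathcal S$. Scaling the features therefore realizes any block of size two.

Independent uniform signs realize the scalar block. The independent product of these chains has all transition probabilities positive. It realizes $A$ because the features of each factor have mean zero. ∎

It remains to find an admissible $A$ and a smooth periodic $D$ for which

$$D(s)\,\dot\theta(s)=-A\theta(s)\tag{7}$$

has an exponentially growing solution. Appendix A.3 transfers this growth to Algorithm 1.

### 6.1 Full Matrices

Let $R_\varphi$ denote rotation by $\varphi$. Take $A=R_\varphi$ with $\arcsin\rho_\kappa<\varphi<\omega$. Choose $D_0$ with eigenvalues $1$ and $\kappa$ so that $D_0^{-1}$ turns $A(1,0)^T$ counterclockwise by $\arccos\rho_\kappa$.

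The total angle lies in $(\pi/2,\pi)$. Hence $-D_0^{-1}A(1,0)^T=(\varepsilon,\nu)^T$ with $\varepsilon>0$ and $\nu\ne0$. For $D(s)=R_{\nu s}D_0R_{\nu s}^T$, the spiral $e^{\varepsilon s}R_{\nu s}(1,0)^T$ solves (7).

### 6.2 Per-Feature Stepsizes

A diagonal metric cannot rotate with the iterate. It multiplies each coordinate's velocity by a time-varying gain, and we use these gains to shift the phases of many harmonics at once.

A *gain pair* consists of real trigonometric polynomials $v$ and $u=Dv$, where $D$ is a smooth $2\pi$-periodic function with values in $[1,\kappa]$. In terms of Fourier coefficients, its *cross-spectrum* is

$$\sigma_k(v,u)=-i\,\hat u(k)\,\overline{\hat v(k)},\qquad k\ge1.$$

**Lemma 3.** *There are an integer $J$ and finitely many gain pairs, using only odd frequencies up to $2J+1$, whose summed cross-spectrum lies in $\mathcal S$ at every positive odd $k\le2J+1$.*

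*Proof.* **Step 1: an exact solution in $L^2$.** Since $\rho>\rho_\kappa$, we can choose $\beta\in(0,\pi/2)$ with

$$\cos\omega<\sin\beta<\frac{\kappa-1}{\kappa+1}.$$

For $0<p<1/2$, consider the radial slit map

$$f(z)=-iz\,(1-z^2)^{-p}(1+z^4)^{-(1-p)/2},\qquad|z|<1.$$

It is odd. All its boundary singularities have order below $1/2$, so it belongs to the Hardy space $H^2$. Its boundary values are therefore $\sum f_ke^{iks}$, summed over positive odd $k$, with $f_1=-i$.

For $0<s<\pi$ we have $\arg(1-e^{2is})=s-\pi/2$. Also $\arg(1+e^{4is})=2s-j\pi$, where $j=0,1,2$ on the intervals cut out by $\pi/4$ and $3\pi/4$. Hence

$$\arg f(e^{is})=(j-1)\chi,\qquad\chi=(1-p)\pi/2.$$

On the unit circle, set

$$v=\operatorname{Re}(e^{-i\beta/2}f),\qquad u=\sqrt\kappa\operatorname{Re}(e^{i\beta/2}f).$$

The ratio $D=u/v$ is a $\pi$-periodic step function. Its values are $\sqrt\kappa$ and $\sqrt\kappa\,r^{\pm1}$, where $r=\cos(\chi-\beta/2)/\cos(\chi+\beta/2)$. As $p\uparrow1/2$,

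$$r\to\sqrt{\frac{1+\sin\beta}{1-\sin\beta}}<\sqrt\kappa.$$

Fix $p$ so close to $1/2$ that $1\le D\le\kappa$. The cross-spectrum of $(v,u)$ is

$$\sigma_k=\tfrac14\sqrt\kappa\,|f_k|^2e^{i(\beta-\pi/2)}.$$

Since $\pi/2-\beta<\omega$, each $\sigma_k$ lies in $\mathcal S\cup\{0\}$, and $\sigma_1\in\mathcal S$.

**Step 2: truncation.** Let $v^J$ be the Fourier partial sum of $v$ of degree $J$. Let $D^J$ be the Fejér mean of $D$ of degree $J$, and put $u^J=D^Jv^J$. This is a gain pair with odd frequencies below $2J$.

Since $D^J\to D$ boundedly almost everywhere, $(v^J,u^J)\to(v,u)$ in $L^2$. By Cauchy–Schwarz, the errors $E_k=|\sigma_k(v^J,u^J)-\sigma_k|$ satisfy $\sum_kE_k\to0$ as $J\to\infty$.

**Step 3: repairing the harmonics.** Fix $\ell\in(0,1)$ with $(1+\ell)/(1-\ell)\le\sqrt\kappa$. For each odd $k$ with $3\le k<2J$, add the gain pair

$$v=w_k\cos s\,\big(1+\ell\cos(k+1)s\big),\qquad u=w_k\sqrt\kappa\,\cos s\,\big(1-\ell\sin(k+1)s\big).$$

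Its only frequencies are $1$, $k$ and $k+2$. Its cross-spectrum is $-i\sqrt\kappa w_k^2/4$ at frequency $1$. At $k$ and $k+2$ it is the positive number $\sqrt\kappa\ell^2w_k^2/16$. Choose $w_k$ so that this number equals $(E_k+J^{-2})/\sin\omega$.

For $x>0$, the open disc with center $x$ and radius $x\sin\omega$ lies in the convex cone $\mathcal S$. So the summed cross-spectrum lies in $\mathcal S$ at every odd frequency from $3$ to $2J+1$. At frequency $1$ it tends to $\sigma_1\in\mathcal S$, because $\sum_kw_k^2\to0$. Take $J$ large. ∎

**Lemma 4.** *There are an admissible $A$ and a smooth periodic diagonal $I\preceq D(s)\preceq\kappa I$ for which (7) has an exponentially growing solution.*

*Proof.* Let $(v_l,u_l)$, $1\le l\le M$, be the pairs of Lemma 3, with gains $D_l$. Put $n=4J+3$ and $d=Mn$. Index the coordinates by $(l,j)$ with $j\in\mathbb Z_n$.

Define $\mathbf v_{l,j}(s)=v_l(s+2\pi j/n)$. Define $\mathbf u$ and the diagonal entries of $D$ by the same shifts, so that $\mathbf u=D\mathbf v$. The $k$th Fourier coefficients of $\mathbf v$ and $\mathbf u$ lie in

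$$\mathcal H_k=\mathbb C^M\otimes(e^{2\pi ijk/n})_{j\in\mathbb Z_n}.$$

For $|k|\le2J+1$, these spaces form an orthogonal decomposition of $\mathbb C^d$.

For odd $k$ in this range, put $x_k=\hat{\mathbf v}(k)/(\varepsilon+ik)$. When $\varepsilon=0$ and $k>0$,

$$-x_k^*\hat{\mathbf u}(k)=\frac nk\sum_l\sigma_k(v_l,u_l)\in\mathcal S.$$

Fix $\varepsilon>0$ so small that the numbers $-x_k^*\hat{\mathbf u}(k)$ remain in $\mathcal S$, and call their arguments $\varphi_k$. Then $y_k=-e^{-i\varphi_k}\hat{\mathbf u}(k)$ satisfies $x_k^*y_k>0$. For positive odd $k$, define $A$ on $\mathcal H_k$ by

$$A=e^{i\varphi_k}\Big(\frac{y_ky_k^*}{x_k^*y_k}+I-\frac{x_kx_k^*}{x_k^*x_k}\Big).$$

The matrix in parentheses is positive definite and maps $x_k$ to $y_k$. Define $A$ on $\mathcal H_{-k}$ by conjugation, and as the identity on the remaining spaces. Then $A$ is real and admissible, and $Ax_k=-\hat{\mathbf u}(k)$.

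The real function $\theta(s)=e^{\varepsilon s}\sum_kx_ke^{iks}$ is not identically zero. It satisfies $\dot\theta=e^{\varepsilon s}\mathbf v$ and $A\theta=-e^{\varepsilon s}\mathbf u$, so it solves (7). ∎

## 7 Case Study: A Fisher-Type Metric

Divergence does not require a schedule designed for the purpose. A natural metric for TD(0) is the steady-state second moment of its update, $\Sigma(\theta)=\mathbb E[\delta^2\phi\phi^T]$; compare [18]. We normalize it as $G(\theta)=\Sigma(\theta)/\lambda_{\min}(\Sigma(\theta))$.

Let $n$ be a multiple of $8$. Consider the ergodic walk on $\mathbb Z_n$ that advances by $n/4$ with probability $\pi/n$, and by $1$ otherwise. Use zero rewards and the two Fourier features $\phi(s)=e^{2\pi is/n}$.

**Proposition 1.** *Fix such an $n$ sufficiently large, and then $\gamma$ sufficiently close to $1$. Let Assumption 2 hold with $\alpha_0\le1/4$. Then Algorithm 1 with $\lambda=0$, $h=0$ and $G_t=G(\theta_t)$ satisfies $|\theta_t|\to\infty$ almost surely from every $\theta_0\ne0$, although $I\preceq G_t\preceq3I$.*

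*Proof.* Let $Y$ be the increment and put $a=1-\gamma e^{-2\pi iY/n}$. Then $\delta=-\operatorname{Re}(\bar\phi a\theta)$. Averaging over the state gives

$$A\theta=\tfrac12\mathbb E[a]\theta,\qquad\Sigma(\theta)x=\tfrac18\big(2\mathbb E|a|^2\,|\theta|^2x+\mathbb E[a^2]\,\theta^2\bar x\big).$$

Thus $G$ has condition number at most $3$, and it is a smooth function of $u=\theta/|\theta|$. The number $u^TG(u)^{-1}Au$ is independent of $u$ and has the sign of

$$\operatorname{Re}\big(2\mathbb E|a|^2\,\mathbb Ea-\mathbb E[a^2]\,\overline{\mathbb Ea}\big).$$

Put $\varphi=2\pi/n$ and first set $\gamma=1$. Up to $O(\varphi^2)$, we have $\mathbb Ea=(1+3i)\varphi/2$, $\mathbb E|a|^2=\varphi$ and $\mathbb E[a^2]=i\varphi$. The expression is then $-\varphi^2/2+O(\varphi^3)$. So for large $n$ and $\gamma$ near $1$, $u^TG(u)^{-1}Au=-\varepsilon<0$.

Since $\alpha_t\|A_t\|\le1/2$, the iterates never vanish, and

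$$\log|\theta_{t+1}|-\log|\theta_t|=\varepsilon\alpha_t-\alpha_tu_t^TG(u_t)^{-1}(A_t-A)u_t+O(\alpha_t^2).$$

The direction $u_t$ moves by $O(\alpha_t)$ per step. By (1) and summation by parts, the noise terms sum to $o(\tau_t)$. Hence $\tau_t^{-1}\log|\theta_t|\to\varepsilon$. ∎

## 8 Summary

For metrics with eigenvalues in $[1,\kappa]$ and vanishing increments, on-policy proximal TD(λ) converges when $\rho<2\sqrt\kappa/(1+\kappa)$ and can diverge when the inequality is reversed. Ill-conditioned features, convex safe sets and Lipschitz regularizers do not lower this threshold. Restricting to per-feature stepsizes does not raise it.

We have not treated the case of equality, or mirror maps with unbounded condition number, such as the $p$-norm maps. The number of features in the diagonal example depends on $\rho$ and $\kappa$. The diagonal threshold in a fixed dimension remains open.

## Appendix: Technical Proofs

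### A.1 Proof of Theorem 3

Translate $\theta^*$ to $0$, subtract $F(\theta^*)$ from $F$, and add the corresponding affine term to $h$. The iterates are unchanged. Now $F(0)=T(0)=0$, $h\ge h(0)=0$, and $\mathcal E=|\cdot|^2+h$.

Call a finite sequence of steps allowed by the theorem a *run*, and write $v_t=(\theta_{t+1}-\theta_t)/\alpha_t$. In this proof, $C$ depends only on $\kappa,\rho,\mu,L$. The main task is to show that every run satisfies

$$\sum_t\alpha_t|v_t|^2\le C\Big(\mathcal E(\theta_0)+\sum_t\alpha_t|\epsilon_t|^2\Big).\tag{8}$$

**Step 1: a path on the real line.** Continue the run forever with $G_t=I$, $\epsilon_t=0$ and $\alpha_t=\min(\bar\alpha,\mu/L^2)$. These added steps are contractions fixing $0$. So $\theta_t$, $v_t$, $n_t$ and $h(\theta_t)\le n_t^T\theta_t$ eventually decay geometrically.

Put $a=\eta/(3L)$, so that $\alpha_t\le ca$. Let $\theta(s)$ be the piecewise linear path with $\theta(\tau_t)=\theta_t$ and $\theta(s)=0$ for $s\le-a$. Let $n(s)=n_{t+1}$ on $[\tau_t,\tau_{t+1})$, and $n(s)=0$ for $s<0$. Then $\theta\in H^1(\mathbb R)$, $n\in L^1\cap L^2$ and $h\circ\theta\in L^1$. Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb R;\mathbb R^d)$.

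Let $\Lambda$ be the Fourier multiplier $|\xi|$. Let $\Lambda_ax=(x-p_a*x)/a$, where $p_a$ is the Cauchy probability density of scale $a$. The symbol of $\Lambda_a$ is $(1-e^{-a|\xi|})/a$. It lies in $[0,|\xi|]$ and is within $a\xi^2/2$ of $|\xi|$. Our test function is

$$\Psi=c\,\dot\theta+\rho\,\Lambda_a\theta.$$

Since $c^2+\rho^2=1$, Plancherel's theorem gives

$$\|\Psi\|\le\|\dot\theta\|,\qquad\langle\dot\theta,\Psi\rangle=c\|\dot\theta\|^2.\tag{9}$$

**Step 2: the residual.** Recall the identity

$$[x]^2:=\langle x,\Lambda x\rangle=\frac1{2\pi}\iint\frac{|x(s)-x(s')|^2}{(s-s')^2}\,ds\,ds'.$$

For $x=Q^{1/2}\theta$ and $y=Q^{1/2}T(\theta)$, it shows that $[y]\le\rho[x]$. The symbol of $c\,d/ds+\rho\Lambda$ has modulus $|\xi|$, and $\langle x,\dot x\rangle=0$. Hence

$$\langle F(\theta),c\dot\theta+\rho\Lambda\theta\rangle=\langle x-y,\ c\dot x+\rho\Lambda x\rangle\ge\rho[x]^2-[y][x]\ge0.$$

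Replacing $\Lambda$ by $\Lambda_a$ costs at most $\frac a2\|\frac d{ds}F(\theta)\|\,\|\dot\theta\|$. Thus

$$\langle F(\theta),\Psi\rangle\ge-\tfrac12aL\|\dot\theta\|^2.\tag{10}$$

**Step 3: the regularizer.** The convex function $x\mapsto h(x)-h(\theta_{t+1})-n_{t+1}^T(x-\theta_{t+1})$ is nonnegative and vanishes at $\theta_{t+1}$. Let $B_t$ be its value at $\theta_t$. Telescoping gives

$$\langle n,\dot\theta\rangle=\sum_tB_t-h(\theta_0).$$

The same convex function is at most $B_t$ on $[\theta_t,\theta_{t+1}]$. So for all $s,s'$,

$$n(s)^T\big(\theta(s)-\theta(s')\big)\ge h(\theta(s))-h(\theta(s'))-B(s).$$

Here $B(s)=B_t$ on $[\tau_t,\tau_{t+1})$, $B(s)=h(\theta_0)$ on $[-a,0)$, and $B(s)=0$ for $s<-a$. For negative $s$, the inequality uses $n(s)=0$, convexity and $h\ge h(0)=0$.

Integrate against $p_a(s-s')\,ds'\,ds$. The two $h$ terms cancel, leaving

$$\langle n,\Lambda_a\theta\rangle\ge-\frac1a\sum_t\alpha_tB_t-h(\theta_0).$$

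Since $\alpha_t\le ca$, we obtain

$$\langle n,\Psi\rangle\ge-2h(\theta_0).\tag{11}$$

**Step 4: the metric.** Put $\bar\kappa=(\kappa+1)/2$. The operator norm of $G_t-\bar\kappa I$ is at most $(\kappa-1)/2$. On $[\tau_t,\tau_{t+1})$, equation (2) gives

$$|\bar\kappa\dot\theta+F(\theta)+n|\le\Big(\frac{\kappa-1}2+aL\Big)|\dot\theta|+\epsilon(s),\qquad\epsilon(s)=|\epsilon_t|.$$

The same bound holds on $[-a,0)$ with $\epsilon(s)=(L+\bar\kappa/a)|\theta_0|$, and for $s<-a$ with $\epsilon(s)=0$. Pair $\bar\kappa\dot\theta+F(\theta)+n$ with $\Psi$ and use (9)–(11):

$$\Big(\bar\kappa c-\frac{\kappa-1}2-\frac32aL\Big)\|\dot\theta\|^2\le2h(\theta_0)+\|\epsilon\|\,\|\dot\theta\|.$$

The coefficient on the left is $\eta/2>0$. This proves (8).

**Step 5: the Lyapunov function.** Let $w=F(\theta_{t+1})+n_{t+1}$. By (2), $|w|\le(\kappa+1)|v_t|+|\epsilon_t|$. Strong monotonicity and convexity give

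$$\mu|\theta_{t+1}|^2+h(\theta_{t+1})\le w^T\theta_{t+1}.$$

So $|\theta_{t+1}|+|n_{t+1}|\le C|w|$ and $\mathcal E(\theta_{t+1})\le C|w|^2$. By convexity of $\mathcal E$,

$$\mathcal E(\theta_{t+1})-\mathcal E(\theta_t)\le\alpha_t(2\theta_{t+1}+n_{t+1})^Tv_t\le C\alpha_t|w||v_t|.$$

Together with (8), these bounds yield a constant $K$ such that every run of length $m\ge0$ satisfies

$$\mathcal E(\theta_m)+\sum_{t<m}\alpha_t\mathcal E(\theta_{t+1})-K\sum_{t<m}\alpha_t|\epsilon_t|^2\le K\mathcal E(\theta_0).$$

Let $V(\theta_0)$ be the supremum of the left side over all runs from $\theta_0$. Then $V\le K\mathcal E$, and the empty run gives $V\ge\mathcal E$. Prepending one step to a run shows that

$$V(\theta_t)\ge V(\theta_{t+1})+\alpha_t\mathcal E(\theta_{t+1})-K\alpha_t|\epsilon_t|^2.$$

Since $\mathcal E\ge V/K$, inequality (6) follows. ∎

### A.2 Proof of Theorem 1(a)

Take $V$ from Lemma 1 and Theorem 3. Constants $C$ may depend on the problem, but not on time or on the block length $m$ used below.

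**Step 1: a Lipschitz bound.** Let $x\ne y$ lie in $\Theta$. Suppose $R\ge1+|x|$ and $|x-y|\le\bar\alpha R$. Choose $n\in\partial h_0(y)$ and set

$$\alpha=|x-y|/R,\qquad G=I,\qquad\epsilon=(x-y)/\alpha-F(x)-n.$$

This step moves $x$ to $y$, and $|\epsilon|\le CR$. By (6),

$$V(y)\le V(x)+CR|x-y|.\tag{12}$$

**Step 2: comparison over a block.** Fix $m$. Let $t=km$, $\alpha=\alpha_t$ and $R=1+|\theta_t|$. Starting from $y_0=\theta_t$, define $y_1,\dots,y_m$ by (2) with the exact updates $F(y_j)$ and the realized $\alpha_{t+j},G_{t+j}$. Put $z_j=\theta_{t+j}-y_j$.

Pairing (2) with its displacement shows that a step has length at most $\alpha_t(|g_t|+\operatorname{Lip}h_0)$. So once $m\alpha\le1$, both sequences have norm at most $CR$ and steps at most $C\alpha R$ throughout the block. In particular,

$$|z_{j+1}-z_j|\le C\alpha R,\qquad|z_j|\le Cm\alpha R.$$

Subtract the two versions of (2), pair with $z_{j+1}$, and use monotonicity of $\partial h$. This gives

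$$z_{j+1}^TG_{t+j}z_{j+1}-z_j^TG_{t+j}z_j\le-2\alpha_{t+j}z_{j+1}^T\big(g_{t+j}-F(y_j)\big).$$

With $p=(\theta_t;-1)$, we have $g_{t+j}-F(y_j)=N_{t+j}p+O(m\alpha R)$. Summing over the block yields

$$|z_m|^2\le-2\alpha\sum_{j<m}z_{j+1}^TN_{t+j}p+o(1)\,\alpha^2R^2.$$

Here $o(1)\to0$ almost surely as $k\to\infty$ with $m$ fixed. It collects the changes in the metric, in the relative stepsize and in the iterate within the block.

Summation by parts rewrites the sum as $\sum_{j<m}(z_{j+1}-z_j)^T\sum_{i=j}^{m-1}N_{t+i}p$. Therefore

$$|z_m|\le Cm\alpha R\,(Z_k+o(1)),\qquad Z_k=\Big(\frac1{m^2}\sum_{j<m}\Big\|\sum_{i=j}^{m-1}N_{t+i}\Big\|\Big)^{1/2}.$$

The variable $Z_k$ is bounded and $\mathcal F_{(k+1)m}$-measurable, whatever the metrics are. By (1), $\bar Z_k=\mathbb E[Z_k\mid\mathcal F_{km}]\le Cm^{-1/4}$.

**Step 3: descent.** Put $\beta_k=m\alpha_{km}$ and $V_k=V(\theta_{km})$. For large $k$, inequality (6) gives $V(y_m)\le(1-\beta_k/(2K))V_k$. Apply (12) to $y_m$ and $\theta_{t+m}$, and use $R^2\le C(1+V_k)$:

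$$V_{k+1}\le V_k-\frac{\beta_k}{2K}V_k+C\beta_k(1+V_k)(Z_k+o(1)).$$

For $W_k=\log(1+V_k)\ge0$, it follows that

$$W_{k+1}\le W_k-\beta_k\Big[\frac{1-e^{-W_k}}{2K}-Cm^{-1/4}-o(1)\Big]+C\beta_k(Z_k-\bar Z_k).$$

The last terms are martingale differences. Their sum converges almost surely because $\sum\beta_k^2<\infty$.

Given $w>0$, choose $m$ so that $(1-e^{-w})/(2K)>Cm^{-1/4}$. Eventually the bracket exceeds a positive constant whenever $W_k\ge w$. Since $\sum\beta_k=\infty$, we have $W_k<w$ infinitely often. A late excursion above $w$ can overshoot only by its first increment plus a late segment of the martingale sum, and both tend to zero.

Hence $\limsup W_k\le w$. The steps within blocks then vanish, so $\limsup|\theta_t-\theta^*|^2\le e^w-1$ almost surely. Let $w\downarrow0$ along a sequence. ∎

### A.3 Proof of Theorem 1(b)

Take $A$ and $D$ from Lemma 4, or from Section 6.1 for the two-feature claim. Realize $A$ by Lemma 2, with zero rewards. Scale the features so that $\|A_t\|\le1/2$, and slow down $D$ by the factor applied to $A$. The matrix $M$ that advances (7) by one period has a real eigenvalue greater than $1$.

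Algorithm 1 becomes

$$\theta_{t+1}=\big(I-\alpha_tD(\tau_t)^{-1}A_t\big)\theta_t,$$

and every factor is invertible. Let $M_k$ be the product of the factors for which $\tau_t$ lies in the $k$th period.

Within a period, the partial products and $D(\tau_t)^{-1}$ have bounded norm and total variation, uniformly in $k$. By (1) and summation by parts, the partial sums of the terms containing $A_t-A$ tend to zero as $k\to\infty$. What remains is Euler's method for (7) with vanishing stepsizes. Gronwall's inequality gives $M_k\to M$ almost surely.

Choose $R>1$ below the spectral radius of $M$ and different from the modulus of every eigenvalue. Split $x=x_++x_-$ along the spectral subspaces for moduli above and below $R$. In suitable norms,

$$\|Mx_+\|\ge R_+\|x_+\|,\qquad\|Mx_-\|\le R_-\|x_-\|,\qquad R_-<R<R_+.$$

For large $k$, the matrix $M_k$ preserves the cone $\|x_-\|\le\|x_+\|$. On that cone it expands $\|x_+\|$ by a fixed factor larger than $R$. An orbit that avoids the cone at all large times has size $O(R^k)$.

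The initial vectors whose orbits are $O(R^k)$ form a linear subspace. It is proper, because the factors are invertible and the cone contains nonzero vectors. Every other orbit enters the cone and grows exponentially in $k$. Norms change by a bounded factor within each period, so such an orbit grows exponentially in $\tau_t$.

For almost every trajectory, the exceptional initial vectors thus have Lebesgue measure zero. Fubini's theorem completes the proof. ∎
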